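# The Least Worst-Case Work of Two-Stage Semi-Iterative Methods for Systems of Linear Equations

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Suppose that a nonsingular system

$$Ax=b \tag{0.1}$$

is to be solved by an outer iteration preconditioned by $M$. Each system

$$Mu=c \tag{0.2}$$

which arises is passed to an inner iteration, about which we know only that it reduces its residual norm by a prescribed factor $\delta$. Golub and Overton (1981) gave a bound $\tilde\rho$ on the convergence factor of the second-order Richardson method in this situation. They charged $\log(1/\delta)$ for each inner iteration and proposed to minimize $\log\delta/\log\tilde\rho$, the work per digit. In this paper we ask how small that work can be made when the outer recurrence, the inner starting vectors and all the tolerances are free, and which property of $A$ and $M$ decides the answer.

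For exact solves the corresponding answer is classical. The asymptotic number of steps per digit is the reciprocal of a Green's function evaluated at the origin; see Driscoll, Toh and Trefethen (1998). We show that if a step costs $\eta+\log(1/\delta)$, where $\eta\ge0$, then the least work per digit is

$$C(\eta)=\inf_K\ \frac{\eta+\int\varphi\,d\mu_K}{g_K(0)},\qquad \varphi(z)=\log\sup_{T}\|(I-T/z)^{-1}\| . \tag{0.3}$$

Here $T=AM^{-1}$ ranges over the class of problems considered, $K$ ranges over compact sets enclosing its spectrum, and $\mu_K$ and $g_K$ are the equilibrium measure and Green's function of $K$. Thus the least work is determined exactly by resolvent norms, that is, by pseudospectra.

The formula refers to the worst case, in the limit of high final accuracy, for *semi-iterative* methods, whose coefficients and tolerances are fixed in advance. The class must be bounded and closed under direct sums, and its spectrum must neither contain nor surround the origin. No symmetry, normality or definiteness is needed.

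Formula (0.3) and a dual form of it are proved in Section 1. In Section 2 we treat adaptive methods, such as flexible conjugate gradients and flexible GMRES, and obtain a lower bound of the same form with a smaller $\varphi$. Section 3 gives applications, of which we mention two. Let $\rho$ be the optimal convergence factor for exact solves.

- If $M$ is positive definite with condition number at most $\kappa$, and $M^{-1/2}AM^{-1/2}$ is normal with eigenvalues in a fixed segment, the least work per digit is asymptotic to $\log\kappa/(2\log(1/\rho))$ as $\kappa\to\infty$. The method of Golub and Overton attains this.
- If $T$ is normal with eigenvalues in such a segment, apart from an outlier $\Lambda$ of unrestricted multiplicity, the least work per digit is asymptotic to $\log\Lambda/\log(1/\rho)$ as $\Lambda\to\infty$, although the outlier does not change $\rho$.

For $\eta>0$ both statements hold for adaptive methods too.

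Most earlier work concerns particular outer iterations. See Golub and Overton (1988) for the Chebyshev method, and Giladi, Golub and Keller (1998) for the choice of its tolerances. Conjugate gradients are treated by Golub and Ye (1999), Notay (2000) and Knyazev and Lashuk (2007). For flexible GMRES, Güttel and Nyman (2026a) give a sharp bound when $M=A$, and Güttel and Nyman (2026b) give an upper bound when the field of values of $AM^{-1}$ excludes the origin. Sifuentes, Embree and Morgan (2013) use resolvent norms to bound the effect of a fixed perturbation on GMRES.

Vasin and Gasnikov (2026) use a Green's function to obtain a lower bound for gradient methods with relative errors. Their setting corresponds to a positive interval of eigenvalues, a constant tolerance and inner iterations started from zero. We know of no published determination of the least work for general spectra or nonnormal matrices.

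Some of the ideas used below are borrowed. The multipliers of Section 1.1 come from a lossless S-procedure, as in Megretski and Treil (1993). The appearance of the mean of a logarithm is analogous to the sensitivity integral of Bode (1945). The sensitivity of polynomial methods to outliers is familiar from the study of rounding errors; see Greenbaum (1989).

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\mathcal P_k$ for the polynomials of degree at most $k$. Scalars are complex, arithmetic is exact, and digits are counted with natural logarithms.

## 1. Semi-iterative methods

Let $\mathcal T$ be a nonempty class of square matrices, of any orders, which is bounded in norm and contains $T\oplus T'$ whenever it contains $T$ and $T'$. It represents what is known about $T=AM^{-1}$. Examples are the normal matrices with eigenvalues in a given compact set, and the direct sums of copies of one given matrix. Define

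$$\sigma(z)=\inf_{T\in\mathcal T}\sigma_{\min}(zI-T),\qquad E=\{z:\sigma(z)=0\},\qquad \varphi(z)=\log\frac{|z|}{\sigma(z)} .$$

We have $|\sigma(z)-\sigma(z')|\le|z-z'|$. The set $E$, which we call the spectrum of the class, is compact and contains the eigenvalues of every member.

We assume throughout that $0$ and $\infty$ lie in the same component $\Omega$ of the complement of $E$ in the Riemann sphere. The function $\varphi$ is continuous on $\Omega\setminus\{0\}$ and, being a continuous supremum of logarithms of norms of analytic functions, is subharmonic on $\Omega$. Also $\varphi(\infty)=0$, $\varphi(z)=\log|z|+O(1)$ near $0$, and

$$\varphi(z)\ge\log|z/(z-\lambda)|,\qquad\lambda\in E. \tag{1.1}$$

Consider the following general procedure.

**Method 1.** Choose $k$, tolerances $0<\delta_j<1$ and scalars $\alpha_j,\beta_{ji},\gamma_{ji}$. Given $x_0$, let $r_0=b-Ax_0$. For $j=1,\dots,k$, form

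$$c_j=\gamma_{j0}r_0+\sum_{i=1}^{j-1}(\beta_{ji}Mu_i+\gamma_{ji}Au_i)$$

and obtain from the inner iteration a vector $u_j$ such that

$$\|Mu_j-c_j\|\le\delta_j\|c_j\| . \tag{1.2}$$

Return $\tilde x=x_0+\sum_j\alpha_ju_j$.

This includes the inexact Richardson and Chebyshev methods. It also allows an inner iteration to start from any combination $u$ of earlier $u_i$, since that amounts to replacing $c_j$ by $c_j-Mu$. The work is

$$W=\sum_{j=1}^k\big(\eta+\log(1/\delta_j)\big),$$

and $\eta=0$ gives the measure of Golub and Overton.

We say that the method has *accuracy* $\varepsilon$ if $\|M(x-\tilde x)\|\le\varepsilon\|M(x-x_0)\|$ in every run with $AM^{-1}\in\mathcal T$, whatever vectors satisfying (1.2) are returned. Since $T$ and $T^{-1}$ are uniformly bounded, using residuals instead would change $\varepsilon$ only by a bounded factor. Let $W(\varepsilon)$ be the infimum of the work of methods of accuracy $\varepsilon$.

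We use standard potential theory, for which see Ransford (1995). For a compact set $K$ of positive capacity, put

$$g_K(w)=\int\log|z-w|\,d\mu_K(z)-\log\operatorname{cap}K .$$

This function is nonnegative and subharmonic in the plane, and vanishes in the interior of $K$. Hence

$$\int\log\left|\frac{z-w}{z-\lambda}\right|d\mu_K(z)=g_K(w),\qquad\lambda\in\operatorname{int}K . \tag{1.3}$$

Call $K$ *admissible* if its complement is connected, $0\notin K$ and $E\subset\operatorname{int}K$. Let

$$G(K)=g_K(0),\qquad P(K)=\int\varphi\,d\mu_K,\qquad C(\eta)=\inf_{K\text{ admissible}}\frac{\eta+P(K)}{G(K)} .$$

By (1.1) and (1.3), $P(K)\ge G(K)>0$, so $C(\eta)\ge1$.

For a polynomial $p$ of degree $d\ge1$, the equilibrium measure of the lemniscate $K=\{|p|\le t\}$ is the average over $|\zeta|=t$ of the normalized counting measure of the roots of $p=\zeta$. If this $K$ is admissible, therefore,

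$$d\,G(K)=\log\frac{|p(0)|}{t},\qquad d\,P(K)=\operatorname*{mean}_{|\zeta|=t}\ \sum_{p(z)=\zeta}\varphi(z). \tag{1.4}$$

### 1.1 Lower bound analysis

Let $y_0=M(x-x_0)$, $y_j=Mu_j/(1-\delta_j^2)$, $f_j=y_j-c_j$ and $h=M(x-\tilde x)$. Expanding the norms gives

$$\|Mu_j-c_j\|^2-\delta_j^2\|c_j\|^2=(1-\delta_j^2)\big(\|f_j\|^2-\delta_j^2\|y_j\|^2\big). \tag{1.5}$$

Note that $r_0=Ty_0$. After absorbing the factors $1-\delta_j^2$ into the coefficients, we have

$$f_j=y_j-\sum_{i=0}^{j-1}(\beta_{ji}I+\gamma_{ji}T)y_i\quad(\beta_{j0}=0),\qquad h=y_0-\sum_{j=1}^k\alpha_jy_j . \tag{1.6}$$

The runs of Method 1 are exactly the sequences $y_0,\dots,y_k$ for which

$$\|f_j\|\le\delta_j\|y_j\|,\qquad j=1,\dots,k. \tag{1.7}$$

The run with all $f_j=0$ gives $h=p(T)y_0$, where

$$p(z)=1-z\,\alpha^TB(z)^{-1}\gamma .$$

Here $\alpha=(\alpha_j)$, $\gamma=(\gamma_{j0})$, and $B(z)$ is the $k\times k$ unit lower triangular matrix with entries $-\beta_{ji}-\gamma_{ji}z$ below the diagonal. Thus $p\in\mathcal P_k$ and $p(0)=1$.

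For $\zeta\ne1$, the relation $h=\zeta y_0$ is equivalent to $y_0=(1-\zeta)^{-1}\sum\alpha_jy_j$. When it holds, (1.6) becomes

$$(f_1,\dots,f_k)=L_\zeta(T)(y_1,\dots,y_k),\qquad L_\zeta(z)=B(z)-\frac{z}{1-\zeta}\,\gamma\alpha^T , \tag{1.8}$$

where $L_\zeta(T)$ is the block matrix obtained by substituting $T$ for $z$.

**Lemma 1.** Let $D_1$ and $D_2$ be positive diagonal matrices. There are unitary $U$ and $V$, independent of $z$, such that $UD_1L_\zeta(z)D_2V$ is lower triangular with diagonal entries $a_j(1-z/z_j)$. Here $\prod|a_j|=\det D_1\det D_2$, and $z_1,\dots,z_k$ are the roots of $p(z)=\zeta$ together with $k-\deg p$ copies of $\infty$.

*Proof.* Since $\det B(z)=1$, the formula for the determinant of a rank-one modification gives $\det L_\zeta(z)=(p(z)-\zeta)/(1-\zeta)$. Now apply the generalized Schur decomposition, by which any two square matrices are made triangular by a common unitary equivalence (Golub and Van Loan (1996, Theorem 7.7.1)). $\square$

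Suppose now that the method has accuracy $\varepsilon<1$. Then $\|p(T)\|\le\varepsilon$ on $\mathcal T$. For $\lambda\in E$ there are matrices $T\in\mathcal T$ and unit vectors $e$ with $(T-\lambda I)e\to0$, and hence $p(T)e-p(\lambda)e\to0$. Thus $|p|\le\varepsilon$ on $E$, and in particular $p$ is not constant.

We next replace the $k$ conditions (1.7) by one inequality.

**Lemma 2.** Let $\varepsilon<t<1$. There are $m_1,\dots,m_k>0$ such that, for all $T\in\mathcal T$ and all vectors $y_0,\dots,y_k$, with $f_j$ and $h$ defined by (1.6),

$$t^2\|y_0\|^2-\|h\|^2+\sum_{j=1}^km_j^2\big(\|f_j\|^2-\delta_j^2\|y_j\|^2\big)\ge0 .$$

*Proof.* Let $S\subset\mathbb R^{k+1}$ consist of the points

$$\big(t^2\|y_0\|^2-\|h\|^2,\ \|f_1\|^2-\delta_1^2\|y_1\|^2,\ \dots,\ \|f_k\|^2-\delta_k^2\|y_k\|^2\big)$$

with $T\in\mathcal T$ and $\sum_{j=0}^k\|y_j\|^2=1$. This set is bounded. It is also convex, as one sees by using $T\oplus T'$ with the vectors $\sqrt\theta\,y_j\oplus\sqrt{1-\theta}\,y_j'$.

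Suppose that along some sequence in $S$ every coordinate is at most $o(1)$. By (1.5), each $(1-\delta_j^2)y_j$ is then within $o(1)$ of the ball with centre $c_j$ and radius $\delta_j\|c_j\|$. Since $\mathcal T$ is bounded, we can move $y_1,\dots,y_k$ in turn by $o(1)$ to obtain a run with the same $y_0$. Hence $\|h\|\le\varepsilon\|y_0\|+o(1)$. The condition on the first coordinate now forces $y_0\to0$. But in a run every $\|y_j\|$ is at most a fixed multiple of $\|y_0\|$, which contradicts the normalization.

The closure of $S$ is therefore strictly separated from the nonpositive orthant, by a linear functional with nonnegative coefficients. As $S$ is bounded, we may perturb the coefficients to be positive, and then scale the first to be $1$. $\square$

Let $|\zeta|=t$, $D_1=\operatorname{diag}(m_j)$ and $D_2=\operatorname{diag}(m_j\delta_j)^{-1}$. Apply Lemma 2 to arbitrary $y_1,\dots,y_k$, with $y_0$ chosen so that $h=\zeta y_0$. By (1.8), the matrix $D_1L_\zeta(T)D_2$ has an inverse of norm at most $1$ for every $T\in\mathcal T$.

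The same is true of the block triangular form given by Lemma 1, and hence of each of its diagonal blocks. Thus $\|(I-T/z_j)^{-1}\|\le|a_j|$. The numbers $a_j$ and $z_j$ do not depend on $T$, so $\varphi(z_j)\le\log|a_j|$. Since $\prod|a_j|=\prod\delta_j^{-1}$, we obtain

$$\sum_{p(z)=\zeta}\varphi(z)\le\sum_{j=1}^k\log\frac1{\delta_j},\qquad\varepsilon<|\zeta|<1 . \tag{1.9}$$

The set $K=\{|p|\le t\}$ is admissible. Averaging (1.9) and using (1.4) with $d=\deg p\le k$ gives

$$W\ge d\,(\eta+P(K))\ge C(\eta)\,d\,G(K)=C(\eta)\log(1/t), \tag{1.10}$$

and we may let $t$ decrease to $\varepsilon$.

### 1.2 Optimal parameters

Let us now construct methods which approach this bound.

We first reduce to lemniscates. Let $K$ be admissible. By Hilbert's lemniscate theorem (Ransford (1995, Theorem 5.5.8)), every neighbourhood of $K$ contains a set $K'=\{|Q|\le1\}$, where $Q$ is a polynomial and $|Q|<1$ on $K$. By rescaling slightly we may assume that $Q'\ne0$ on $\Gamma=\{|Q|=1\}$.

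As the neighbourhood shrinks, $\operatorname{cap}K'\to\operatorname{cap}K$. By semicontinuity of energy and uniqueness of the equilibrium measure, $\mu_{K'}\to\mu_K$ weakly. The supports stay away from $E$ and $0$, so $P(K')\to P(K)$ and, by (1.3), $G(K')\to G(K)$. It therefore suffices to treat $K=\{|Q|\le1\}$.

Let $N$ be large, let $k=N\deg Q$, and put $\omega=Q^N-1$. The roots $z_1,\dots,z_k$ of $\omega$ are simple and lie on $\Gamma$. Let $\ell_1,\dots,\ell_k\in\mathcal P_{k-1}$ be their Lagrange polynomials. For $T\in\mathcal T$ of order $n$ and any linear map $y:\mathcal P_k\to\mathbb C^n$, define

$$f(q)=y(zq)-Ty(q),\qquad q\in\mathcal P_{k-1},$$

and

$$F=\big(f(\ell_i)\big)_{i=1}^k,\qquad Y=\big(e^{-\varphi(z_i)}y(z\ell_i)\big)_{i=1}^k,\qquad X^2=\|F\|^2+\|y(1)\|^2/k .$$

A $k\times k$ matrix acts on such block vectors through the index $i$.

**Lemma 3.** There is a constant $c>0$, depending only on $Q$ and $\mathcal T$, such that

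$$\|y(Q^N)\|\le c\sqrt k\,X . \tag{1.11}$$

Moreover, for $0<\theta<1$ there are a number $J$, independent of $N$, and a $k\times k$ matrix $D$ with $\det D\ge\theta^J$, such that for all $T$ and $y$

$$\|DY\|\le(1+c\theta)X . \tag{1.12}$$

*Proof.* Let $R_i=(z_iI-T)^{-1}$. From $(z-z_i)\ell_i=\omega/\omega'(z_i)$ we get

$$y(z\ell_i)=z_iy(\ell_i)+\frac{y(\omega)}{\omega'(z_i)},\qquad y(\ell_i)=R_i\Big(F_i-\frac{y(\omega)}{\omega'(z_i)}\Big). \tag{1.13}$$

Sum the second equation over $i$. We have $\sum\ell_i=1$, and partial fractions give $\sum R_i/\omega'(z_i)=-\omega(T)^{-1}$. Therefore

$$y(\omega)=\omega(T)\Big(y(1)-\sum_iR_iF_i\Big).$$

The resolvents are uniformly bounded on $\Gamma$, and so, by Cauchy's formula, is $\omega(T)$. Hence $\|y(\omega)\|=O(\sqrt k\,X)$. Since $Q^N=\omega+1$, this proves (1.11).

Now $\omega'(z_i)=NQ'(z_i)/Q(z_i)$, so (1.13) gives

$$Y_i=e^{-\varphi(z_i)}z_iR_iF_i+\frac1NH(z_i)y(\omega),\qquad H(z)=e^{-\varphi(z)}\frac{Q(z)}{Q'(z)}\big(I-z(zI-T)^{-1}\big).$$

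By the definition of $\varphi$, the first term has norm at most $\|F_i\|$. The functions $H$, for $T\in\mathcal T$, are uniformly bounded and equicontinuous on $\Gamma$. Divide $\Gamma$ into $J$ pieces on each of which every $H$ varies by at most $\theta$.

Let $\Pi$ be the orthogonal projector which replaces the $i$th entry of a vector by the mean of the entries whose nodes lie in the same piece as $z_i$. Its rank is at most $J$. Put $D=I-\Pi+\theta\Pi$, so that $\|D\|\le1$ and $\det D\ge\theta^J$. Both $I-\Pi$ and $\theta\Pi$ map the vector $(H(z_i)y(\omega)/N)_i$ to a vector of norm

$$O\big(\theta\sqrt k\,\|y(\omega)\|/N\big)=O(\theta X).$$

This proves (1.12). $\square$

We obtain a method from Lemma 3 by triangular factorization. Write $(\ell_1,\dots,\ell_k)^T=Z\,(1,z,\dots,z^{k-1})^T$. Factor each of the matrices $Z$ and $D\operatorname{diag}(e^{-\varphi(z_i)})Z$ as a unitary matrix times a lower triangular matrix, with positive diagonal entries $m_j$ and $m_j'$ respectively. The rows of the triangular factors define monic polynomials $\psi_j$ and $\chi_j$ of degree $j-1$ such that

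$$\|F\|^2=\sum_jm_j^2\|f(\psi_j)\|^2,\qquad\|DY\|^2=\sum_jm_j'^2\|y(z\chi_j)\|^2 , \tag{1.14}$$

$$\prod_j\frac{m_j'}{m_j}=\det D\cdot\exp\Big(-\sum_i\varphi(z_i)\Big). \tag{1.15}$$

The polynomials $1,z\chi_1,\dots,z\chi_k$ form a basis of $\mathcal P_k$. Any vectors $y_0,\dots,y_k$ therefore define a linear map $y$ through $y(1)=y_0$ and $y(z\chi_j)=y_j$. Put

$$f_j=f(\psi_j)=y_j-y(z\chi_j-z\psi_j)-Ty(\psi_j),\qquad h=y(Q^N)/Q(0)^N .$$

Here $y(z\chi_j-z\psi_j)$ is a combination of $y_1,\dots,y_{j-1}$, the vector $y(\psi_j)$ is a combination of $y_0,\dots,y_{j-1}$, and the coefficient of $y_0$ in $h$ is $1$. These equations thus have the form (1.6), with coefficients independent of $T$. Choose

$$\delta_j=\frac{m_j'}{(1+2c\theta)\,m_j}.$$

To see that $\delta_j<1$, take $y_i=0$ for $i<j$ and $y_j\ne0$, and choose the later $y_i$ so that $f_i=0$ for $i>j$. Then $X=m_j\|y_j\|$ and $\|DY\|\ge m_j'\|y_j\|$, so (1.12) gives $m_j'\le(1+c\theta)m_j$.

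In any run, (1.7), (1.14) and (1.12) give

$$\|F\|\le\frac{\|DY\|}{1+2c\theta}\le\frac{1+c\theta}{1+2c\theta}\,X .$$

Consequently $\sqrt k\,X\le c_\theta\|y_0\|$, with $c_\theta$ independent of $N$. By (1.11) and (1.4), the method has accuracy $c\,c_\theta\,e^{-kG(K)}$. By (1.15) its work satisfies

$$W\le k\eta+\sum_i\varphi(z_i)+2c\theta k+J\log(1/\theta).$$

The $z_i$ are the solutions of $Q(z)=\zeta$ as $\zeta$ runs over the $N$th roots of unity, so $k^{-1}\sum\varphi(z_i)\to P(K)$ by (1.4). Taking the least $N$ which gives accuracy $\varepsilon$, we find

$$\limsup_{\varepsilon\to0}\frac{W(\varepsilon)}{\log(1/\varepsilon)}\le\frac{\eta+P(K)+2c\theta}{G(K)} .$$

Let $\theta\to0$ and take the infimum over $K$. Together with (1.10), this proves the main result.

**Theorem 1.** Let $\mathcal T$ be bounded and closed under direct sums, with $0$ in the unbounded component of the complement of $E$, and let $\eta\ge0$. Every instance of Method 1 with accuracy $\varepsilon\in(0,1)$ has work at least $C(\eta)\log(1/\varepsilon)$, and

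$$\lim_{\varepsilon\to0}\frac{W(\varepsilon)}{\log(1/\varepsilon)}=C(\eta)=\inf_{K\text{ admissible}}\frac{\eta+\int\varphi\,d\mu_K}{g_K(0)} .\qquad\square$$

The methods just constructed use long recurrences and unequal tolerances. They show that the bound is sharp, but we make no claim about their numerical stability.

### 1.3 A dual formula

Each admissible set gives an upper bound on $C(\eta)$. Lower bounds come from subharmonic functions $v$ on $\Omega$ which satisfy, for some $C>0$,

$$v\le\varphi,\qquad v(z)\le C\log|z|+O(1)\quad(z\to0),\qquad v(\infty)\ge-\eta . \tag{1.16}$$

Indeed, let $K$ be admissible, and let $g$ be the Green's function of its complement with pole at $0$. Then $v+Cg$ is bounded above and subharmonic there, the singularity at $0$ being removable. Now $\mu_K$ is harmonic measure at $\infty$, and $g(\infty)=G(K)$. The maximum principle therefore gives $v(\infty)+C\,G(K)\le P(K)$, and hence $C\le C(\eta)$.

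Conversely, let $C=C(\eta)$. If $C=1$ then $v=\varphi$ satisfies (1.16), so suppose that $C>1$. Let $\Omega'$ be a smoothly bounded domain containing $0$ and $\infty$, with closure in $\Omega$, and let $g'$ be its Green's function with pole at $0$. The function $\Phi=\varphi+Cg'$ is continuous on the closure of $\Omega'$, except that it tends to $+\infty$ at $0$.

Let $w$ be the greatest subharmonic minorant of $\Phi$ on $\Omega'$. By the maximum principle it is unchanged if $\Phi$ is truncated at a large constant. We use the classical facts that such an envelope is continuous up to the boundary, equals $\Phi$ there, and is harmonic where $w<\Phi$. (The boundary values follow from barriers, continuity from Walsh (1968), and harmonicity from Poisson modification.) Then $v'=w-Cg'$ is the greatest subharmonic function on $\Omega'$ satisfying the first two conditions of (1.16).

If $w(\infty)=\Phi(\infty)$, then $v'(\infty)=0$. Otherwise let $\Delta$ be the component of $\{w<\Phi\}$ which contains $\infty$. It contains $0$, for if it did not, $\Phi-w$ would be a positive subharmonic function on $\Delta$ vanishing on the boundary. The complement $K$ of $\Delta$ is therefore admissible, and

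$$w(\infty)=\int\Phi\,d\mu_K,\qquad g'(\infty)=G(K)+\int g'\,d\mu_K .$$

It follows that $v'(\infty)=P(K)-C\,G(K)\ge-\eta$. As $\Omega'$ increases to $\Omega$, the functions $v'$ decrease to a subharmonic function satisfying (1.16). We have proved:

**Theorem 2.** Under the assumptions of Theorem 1, $C(\eta)$ is the largest $C$ for which some subharmonic function on $\Omega$ satisfies (1.16). $\square$

## 2. Adaptive methods

Call Method 1 *adaptive* if its coefficients, tolerances and number of steps are chosen during the run, by any rule. This covers the generalized and flexible conjugate gradient methods and flexible GMRES. Lemma 2 no longer applies, since the coefficients now depend on the inner errors. Instead we prescribe the errors explicitly.

Assume that every point of $E$ is an eigenvalue of some member of $\mathcal T$. Fix $T_0\in\mathcal T$, of order $n$, and a unit vector $e$. Let $C_0(\eta)$ be defined like $C(\eta)$, over the same admissible sets, but with $\varphi$ replaced by

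$$\varphi_0(z)=\log\|(I-T_0/z)^{-1}e\| .$$

Since $\varphi_0$ is subharmonic, vanishes at $\infty$ and is at most $\varphi$, we have $0\le C_0(\eta)\le C(\eta)$.

Let $m\ge1$ be a bound on the number of steps. Choose $m+1$ Fekete points of $E$, or all of $E$ if it has fewer points. By taking a direct sum we find $T'\in\mathcal T$ with orthonormal eigenvectors for these points. Let $e'$ be their normalized sum. The Lagrange polynomials of Fekete points are bounded by $1$ on $E$, so

$$\max_E|q|\le(m+1)^{3/2}\|q(T')e'\|,\qquad q\in\mathcal P_m . \tag{2.1}$$

Let $T$ be the direct sum of $T'$ and $m+1$ copies of $T_0$, numbered $0,\dots,m$. Let $y_0$ have components $e'$ in the block $T'$, $e$ in copy $0$, and zero elsewhere.

Steps with $c_j=0$ may be discarded. At step $j$ the inner iteration returns the vector corresponding to $y_j=c_j+f_j$, where $f_j$ equals $\tau_je$ in copy $j$ and zero elsewhere, and

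$$\tau_j=\delta_j\|c_j\|/\sqrt{1-\delta_j^2}.$$

Since $c_j$ vanishes in copy $j$, we have $\tau_j=\delta_j\|y_j\|$, so (1.7) holds.

Suppose that the method stops after $k\le m$ steps, with $\|h\|=\varepsilon\|y_0\|$. The coefficients which it actually used define $p$ and $L_\zeta$ as in Section 1.1. The components of $h$ are $p(T')e'$ in the block $T'$, $p(T_0)e$ in copy $0$, and $p_j(T_0)e$ in copy $j$, for certain polynomials $p_1,\dots,p_k$.

In each copy all vectors lie in the cyclic subspace generated by $e$, and we restrict $T_0$ to this subspace. By equivalence of norms, $\|q(T_0)\|$ is then at most a fixed multiple of $\|q(T_0)e\|$ for all polynomials $q$. With (2.1) this gives a constant $c$, depending only on $T_0$ and $e$, such that $t>cm^{3/2}\varepsilon$ implies

$$\max_E|p|<t,\qquad\|p(T_0)\|\le t/2,\qquad\sum_j\|p_j(T_0)\|^2\le t^2/4 . \tag{2.2}$$

Suppose also that $t<1$, and let $|\zeta|=t$. For a vector with components $v_0,\dots,v_k$ in copies $0,\dots,k$, define

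$$\Psi v=\Big(v_j+p_j(T_0)\big(\zeta I-p(T_0)\big)^{-1}v_0\Big)_{j=1}^k .$$

This map intertwines $T$ with the direct sum of $k$ copies of $T_0$, leaves each $f_j$ unchanged, and annihilates $h-\zeta y_0$. The vectors $\Psi y_1,\dots,\Psi y_k$ therefore satisfy (1.8). We estimate their volume $\mathcal V$, the square root of their Gram determinant, in two ways.

By (2.2), $\Psi\Psi^*-I$ is positive semidefinite, with rank at most $n$ and norm at most $1$. Hadamard's inequality then gives

$$\mathcal V\le2^{n/2}\prod_j\|y_j\|=2^{n/2}\prod_j\tau_j/\delta_j . \tag{2.3}$$

Next apply Lemma 1 with $D_1=\operatorname{diag}(\tau_j)^{-1}$ and $D_2=I$. This turns (1.8) into a block lower triangular system. Its unknowns $\hat y_j$ are unitary combinations of the $\Psi y_j$, so they also have volume $\mathcal V$. Its right-hand sides are $w_j\otimes e$, with $w_1,\dots,w_k$ orthonormal in $\mathbb C^k$. By (2.2) no $z_j$ lies in $E$, and forward substitution gives

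$$\hat y_j=w_j\otimes a_j^{-1}(I-T_0/z_j)^{-1}e+\sum_{i<j}w_i\otimes v_{ji}$$

for some vectors $v_{ji}$. The first term is orthogonal to the remaining terms and to $\hat y_1,\dots,\hat y_{j-1}$. Hence

$$\mathcal V\ge\prod_j|a_j|^{-1}e^{\varphi_0(z_j)}=\prod_j\tau_j\,e^{\varphi_0(z_j)} . \tag{2.4}$$

Comparing (2.3) and (2.4), we obtain

$$\sum_{p(z)=\zeta}\varphi_0(z)\le\sum_j\log\frac1{\delta_j}+n .$$

Averaging as in (1.10) gives $W+n\ge C_0(\eta)\log(1/t)$. This inequality is trivial for $t\ge1$, so we have the following result.

**Theorem 3.** In addition to the assumptions of Theorem 1, let every point of $E$ be an eigenvalue of a member of $\mathcal T$. For each $m\ge1$ there are $T\in\mathcal T$, an initial error and an inner procedure obeying (1.2) with the following property. For every adaptive method taking at most $m$ steps, the work $W$ and the relative error $\varepsilon$ satisfy

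$$W\ge C_0(\eta)\log\frac1{cm^{3/2}\varepsilon}-n .\qquad\square$$

Let $W_{\rm ad}(\varepsilon)$ be the infimum of the worst-case work of adaptive methods of accuracy $\varepsilon$, and let $C_{\rm ad}(\eta)=\liminf_{\varepsilon\to0}W_{\rm ad}(\varepsilon)/\log(1/\varepsilon)$. If $\eta>0$, a method with work $O(\log(1/\varepsilon))$ takes $O(\log(1/\varepsilon))$ steps. Theorems 1 and 3 then give

$$C_0(\eta)\le C_{\rm ad}(\eta)\le C(\eta),\qquad\eta>0 . \tag{2.5}$$

For example, let $\mathcal T$ be generated by one matrix of order $n_1$. Take for $T_0$ the sum of $n_1$ copies, and for $e$ the stacked columns of $I/\sqrt{n_1}$. Then $\varphi_0\ge\varphi-\frac12\log n_1$, so

$$C_{\rm ad}(\eta)\ge C\big(\eta-\tfrac12\log n_1\big),\qquad\eta>\tfrac12\log n_1 .$$

Adaptivity is thus worth at most $\frac12\log n_1$ per step in this case. We have not determined whether $C_{\rm ad}=C$ in general.

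## 3. Examples

### 3.1 Few distinct eigenvalues

Let $\mathcal T$ be generated by one nonsingular matrix $T$, whose minimal polynomial $q$ has degree $\nu$. With exact solves, $\nu$ steps give the solution. One can imitate this by making $\nu$ solves to full accuracy, and Theorem 2 tells us when that is optimal.

Suppose that $v$ satisfies (1.16) with $C\ge\nu$. Since $q(z)(zI-T)^{-1}$ is a polynomial in $z$, the function $v+\log|q(z)/z^\nu|$ is bounded above and subharmonic outside a finite set. It is therefore constant. This forces $C=\nu$ and $v=v(\infty)-\log|q(z)/z^\nu|$. We conclude that $C(\eta)\le\nu$, with equality if and only if

$$|q(z)|\,\|(zI-T)^{-1}\|\ge e^{-\eta}|z|^{\nu-1}\qquad\text{for all }z\notin E\cup\{0\}. \tag{3.1}$$

Now let $T$ be Hermitian with two eigenvalues $0<\lambda_1<\lambda_2$, and put $s=\lambda_1+\lambda_2$ and $d=\lambda_2-\lambda_1$. Condition (3.1) shows that $C(\eta)=2$ exactly when $\eta\ge\log(s/d)$. For the measure of Golub and Overton we claim that

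$$C(0)=1+\frac ds=\frac{2\lambda_2}{\lambda_1+\lambda_2}. \tag{3.2}$$

For $C\ge1$ define

$$v_C(z)=\begin{cases}\log\left|\dfrac z{z-\lambda_1}\right|+(C-1)\log\left|\dfrac z{z-s}\right|,&\operatorname{Re}z\le s/2,\\[2ex]\log\left|\dfrac z{z-\lambda_2}\right|,&\operatorname{Re}z\ge s/2 .\end{cases}$$

Then $v_C\le\varphi$, with equality on the right. By the maximum principle in the left half-plane, every $v$ satisfying (1.16) has $v\le v_C$. The mean of $v_C$ over $|z|=r$ is $(d-(C-1)s)/(\pi r)+O(r^{-2})$. Hence $v(\infty)\ge0$ requires $C-1\le d/s$.

When $C-1=d/s$, the derivative of $v_C$ with respect to $\operatorname{Re}z$ jumps at the point $s/2+i\xi$ by

$$\frac d{d^2/4+\xi^2}-\frac d{s^2/4+\xi^2}\ge0 .$$

Thus $v_C$ is subharmonic, with a removable singularity at $\infty$, and satisfies (1.16) with $\eta=0$. This proves (3.2).

### 3.2 Ill-conditioned preconditioners and outlying eigenvalues

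Fix a compact set $E_0$ of positive capacity, with $0$ in the unbounded component of its complement, and put $\rho=\exp(-g_{E_0}(0))$. For a positive interval, or a segment $[1-i\xi,1+i\xi]$, this is the convergence factor of the exact second-order Richardson method with optimal parameters. We consider two classes.

- $\mathcal T_\kappa$ consists of the matrices $AM^{-1}$ for which $M$ is Hermitian positive definite with condition number at most $\kappa$, and $M^{-1/2}AM^{-1/2}$ is normal with eigenvalues in $E_0$. It is closed under direct sums, since $A$ and $M$ may be scaled together. Here $E=E_0$.
- $\mathcal T^\Lambda$ consists of the normal matrices with eigenvalues in $E=E_0\cup\{\Lambda\}$, where $\Lambda$ is large and positive.

Both lower bounds follow from one lemma.

**Lemma 4.** Fix $s\in\mathbb C$. Let $K$ be admissible, with $E_0$, $\lambda_1$ and $\lambda_2$ in its interior, and put

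$$\psi_r(z)=\log\frac{|z|\max(|z-s|,r)}{|z-\lambda_1||z-\lambda_2|}.$$

Then, as $r\to\infty$,

$$\frac1{G(K)}\int\psi_r\,d\mu_K\ge(1-o(1))\frac{\log r}{\log(1/\rho)},$$

uniformly in $K$, $\lambda_1$ and $\lambda_2$.

*Proof.* The mean of $\log|z-w|$ over the circle $|w-s|=r$ is $\log\max(|z-s|,r)$. By (1.3), the integral therefore equals $G(K)+\bar g$, where $\bar g$ is the mean of $g_K$ over that circle.

On the smaller circle $|z-s|=r/\log r$, Poisson's inequality gives $g_K\le(1+o(1))\bar g$, while $g_{E_0}=(1+o(1))\log r$. Also $g_K$ vanishes near $E_0$. The maximum principle in the region between $E_0$ and the smaller circle gives

$$G(K)\le(1+o(1))\,\bar g\,g_{E_0}(0)/\log r .\qquad\square$$

Consider first $\mathcal T_\kappa$. Choose distinct $\lambda_1,\lambda_2\in E_0$, and now put $s=(\lambda_1+\lambda_2)/2$ and $d=(\lambda_2-\lambda_1)/2$. Taking $M=\operatorname{diag}(\kappa,1)$ shows that the class contains

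$$T_0=M^{1/2}\begin{pmatrix}s&d\\ d&s\end{pmatrix}M^{-1/2}.$$

For $e=(0,1)^T$ we have

$$(zI-T_0)^{-1}e=\frac{(d\sqrt\kappa,\ z-s)^T}{(z-\lambda_1)(z-\lambda_2)} .$$

Hence $\varphi\ge\varphi_0\ge\psi_r$ with $r=|d|\sqrt\kappa$, and Lemma 4 bounds both $C(\eta)$ and $C_0(\eta)$ from below. In the other direction,

$$\varphi(z)\le\tfrac12\log\kappa+\log\frac{|z|}{\operatorname{dist}(z,E_0)} .$$

For each fixed admissible $K_0$ this gives $C(\eta)\le(\frac12\log\kappa+O(1))/G(K_0)$, and $G(K_0)$ can be taken arbitrarily close to $\log(1/\rho)$.

Consider next $\mathcal T^\Lambda$. Take $\lambda_1=s\in E_0$ and $\lambda_2=\Lambda$. Treating the cases $|z-s|\ge r$ and $|z-s|<r$ separately, we see from (1.1) that $\varphi\ge\psi_r$ for $r=|\Lambda-s|/2$.

If $\eta>0$, choose $0<\theta\le\pi/4$ with $\cos\theta\ge e^{-\eta}$, and let $T_0=\operatorname{diag}(s,\Lambda)$ and $e=(\sin\theta,\cos\theta)^T$. The same two cases give $\eta+\varphi_0\ge\psi_r$ for $r=\frac12|\Lambda-s|\tan\theta$. Lemma 4 again applies.

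For the upper bound, let $K$ be the union of a fixed $K_0$ as above and a small disc about $\Lambda$. The difference $\varphi(z)-\log|z/(z-\Lambda)|$ is zero on the small circle and is $\log\Lambda+O(1)$ on the boundary of $K_0$. By (1.3),

$$P(K)\le G(K)+\log\Lambda+O(1).$$

As the disc shrinks, $G(K)\to G(K_0)$, since a point has capacity zero. Combining these estimates with (2.5), we obtain:

**Theorem 4.** Fix $E_0$ as above and $\eta\ge0$. Then

$$C(\eta)\sim\frac{\log\kappa}{2\log(1/\rho)}\quad\text{for }\mathcal T_\kappa\text{ as }\kappa\to\infty,\qquad C(\eta)\sim\frac{\log\Lambda}{\log(1/\rho)}\quad\text{for }\mathcal T^\Lambda\text{ as }\Lambda\to\infty .$$

If $\eta>0$, the same formulas hold for $C_{\rm ad}(\eta)$. $\square$

In the bound of Golub and Overton (1981), the tolerance enters through the product $\delta\|M^{-1/2}\|\,\|AM^{-1/2}\|$, which is $O(\delta\sqrt\kappa)$ on $\mathcal T_\kappa$. For either of the two segments above, the choice $\delta=1/(\sqrt\kappa\log\kappa)$ therefore makes their factor $\tilde\rho$ tend to $\rho$. The resulting work per digit is asymptotic to the first expression in Theorem 4. On these classes their method is thus asymptotically optimal as $\kappa\to\infty$, including the leading constant.

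Particular problems can be much easier, and (0.3) detects this. Let $A=M-N$ with $M$ positive definite and $N$ skew-Hermitian, and suppose that $\|NM^{-1/2}\|\,\|M^{-1/2}\|\le\xi$. The matrix $S=M^{-1/2}NM^{-1/2}$ is skew-Hermitian with norm at most $\xi$, and

$$(zI-T)^{-1}=\frac1{z-1}\Big(I-NM^{-1/2}\big((z-1)I+S\big)^{-1}M^{-1/2}\Big).$$

Away from the segment $[1-i\xi,1+i\xi]$ this bounds $\varphi$ in terms of $\xi$ alone. Hence $C(\eta)$ is bounded in terms of $\xi$ and $\eta$, however ill-conditioned $M$ may be. This is the situation of the convection-diffusion example of Golub and Overton, in which $N$ is of first order and $M$ of second order, so that $\xi$ stays bounded as the mesh is refined.
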